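\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Te}{\mathsf{T}_e}
\newcommand{\He}{\mathsf{H}_e}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dc}{\overline{\mathsf{D}}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Lw}{\mathsf{L}_\omega}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{An Effective Cheeger Inequality with Optimal Exponents\\
for the Directed Hypergraph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
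Chan, Tang, Wu and Zhang showed that the diffusion operator of a directed
hypergraph has an eigenvalue $\gamma_2$ with
$\gamma_2/2\le\phi_H\le2\sqrt{\gamma_2}$, where $\phi_H$ is the directed
hyperedge expansion. The operator is non-linear, and their theorem gives no
efficient way to find the eigenvalue or its eigenvector.

We prove an effective version of this theorem. In randomized polynomial time, we
compute an approximate eigenvector whose Rayleigh quotient $\gamma$ has two
properties.

1. It satisfies the Cheeger inequality
$\Omega(\gamma^{3/2})\le\phi_H\le\sqrt{2\gamma}$.

2. It satisfies $\gamma_2\le\gamma\le O(\min\{\sqrt{\gamma_2},\,\gamma_2\log n\})$.

The constants are absolute, whatever the sizes of the hyperedges. Under the
Small-Set Expansion Hypothesis, the bounds $\gamma=O(\phi_H^{2/3})$ and
$\gamma=O(\sqrt{\gamma_2})$ are both optimal up to constant factors, already for
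directed graphs.
\end{abstract}

\section{Introduction}

For an undirected graph $G$, the second eigenvalue $\gamma_2$ of the normalized
Laplacian controls the edge expansion $\phi_G$ through Cheeger's
inequality~\cite{AM85,Alo86}:
\[ \frac{\gamma_2}{2}\le\phi_G\le\sqrt{2\gamma_2}. \]
Much of the value of this inequality comes from the fact that $\gamma_2$ and its
eigenvector can be computed. Its extensions to hypergraphs~\cite{Lou15,CLTZ18}
and directed graphs~\cite{Yos16} use non-linear operators, to which linear
algebra does not apply. Chan, Tang, Wu and Zhang~\cite{CTWZ17} unified these
extensions. We determine how much of their theorem can be achieved in polynomial
time.

\head{Directed Hypergraphs.}
Let $H=(V,E,w)$ have $n\ge2$ vertices. An edge $e$ has a non-empty tail
$\Te\subseteq V$, a non-empty head $\He\subseteq V$, a rational weight $w_e>0$,
and size $|e|:=|\Te\cup\He|$. A directed graph is the case $|\Te|=|\He|=1$. The
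weight of a vertex is its degree $\omega_u:=\sum_{e:\,u\in\Te\cup\He}w_e$, which
we assume is positive. We write
$\langle f,g\rangle_\omega:=\sum_u\omega_uf_ug_u$ and $[x]^+:=\max\{x,0\}$.

\head{Directed Hyperedge Expansion.}
Let $\partial^+(S)$ consist of the edges whose tail meets $S$ and whose head
meets $V\setminus S$, and let $\partial^-(S):=\partial^+(V\setminus S)$. Put
\[ \phi^\pm(S):=\frac{w(\partial^\pm(S))}{\omega(S)},\qquad
\phi(S):=\min\{\phi^+(S),\phi^-(S)\},\qquad
\phi_H:=\min_{0<\omega(S)\le\omega(V)/2}\phi(S). \]

\head{Diffusion Operator.}
For $f\in\R^V$, let $\Delta_e(f):=\max_{u\in\Te}f_u-\min_{v\in\He}f_v$. In the
diffusion process $\frac{df}{dt}=-\Lw f$ of~\cite{CTWZ17}, edge $e$ moves measure
at rate $w_e[\Delta_e(f)]^+$ from the highest vertices of its tail to the lowest
vertices of its head. The Rayleigh quotient of $\Lw$ is the
\emph{discrepancy ratio}
\[ \D(f):=\frac{\sum_ew_e([\Delta_e(f)]^+)^2}{\|f\|_\omega^2},
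\qquad\text{and}\qquad \gamma_2:=\min_{0\ne f\perp_\omega\vec1}\D(f). \]
Theorem~1.2 of~\cite{CTWZ17} says that every minimizer is an eigenvector of
$\Lw$ with eigenvalue $\gamma_2$, and that
\begin{equation}\label{eq:old}
\frac{\gamma_2}{2}\le\phi_H\le2\sqrt{\gamma_2}.
\end{equation}

\subsection{Our Contributions and Techniques}

\noindent\textbf{Existing Approaches and Their Limits.}
To use~\eqref{eq:old}, one must find a vector $f\perp_\omega\vec1$ for which
$\gamma=\D(f)$ is small. We know of two earlier methods.

The first is the semidefinite relaxation of Yoshida~\cite[Theorem~1.12]{Yos19}.
For $m$ edges of size at most $r$, its stated guarantee is
$\gamma=O(\log^2r+\log r\log m)\cdot\gamma_2$. For fixed $\gamma_2$, this says
nothing once the input is large.

The second is to find a sparse cut and take its indicator vector. For directed
graphs, the algorithm of Lau, Tung and Wang~\cite{LTW22} gives in this way
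\[ \gamma=O\big(\phi_H^{1/2}\sqrt{\log(1/\phi_H)}\big),\qquad\text{and hence}\qquad
\gamma=O\big(\gamma_2^{1/4}\sqrt{\log(1/\gamma_2)}\big). \]
These are the best earlier bounds known to us that do not deteriorate with the
size of the input. We raise the exponents from $1/2$ to $2/3$ and from $1/4$ to
$1/2$, remove the logarithms, and allow edges of any size.

\begin{theorem}[Effective Cheeger Inequality (Sections~\ref{sec:round} and~\ref{sec:eigen})]
\label{th:main}
There are absolute constants $c,C>0$ and a randomized algorithm with the following
property. Given a directed hypergraph $H$ and $\epsilon\in(0,1)$, it runs in time
polynomial in the input length and $1/\epsilon$. It returns a non-zero
$f\perp_\omega\vec1$, the number $\gamma=\D(f)$, and a set $S$ with
$0<\omega(S)\le\omega(V)/2$. With probability at least $9/10$:
\begin{enumerate}
\item $\|\Lw f-\gamma f\|_\omega\le\epsilon\gamma\|f\|_\omega$;
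\item $c\,\gamma^{3/2}\le\phi_H\le\phi(S)\le\sqrt{2\gamma}$;
\item $\gamma_2\le\gamma\le C\min\{\sqrt{\gamma_2},\ \gamma_2\log n\}$.
\end{enumerate}
\end{theorem}

The second statement has $\gamma^{3/2}$ where~\eqref{eq:old} has $\gamma_2$. This
exponent is forced if the Small-Set Expansion Hypothesis~\cite{RS10} holds. (The
hypothesis is recalled in Section~\ref{sec:hard}.)

\begin{theorem}[Optimality of Both Exponents (Section~\ref{sec:hard})]
\label{th:hard}
Assume the Small-Set Expansion Hypothesis. There are absolute constants $c,C>0$
such that, for every sufficiently large even $k$, it is NP-hard to distinguish
between the following cases for a weighted directed graph $H$:
\[ \text{(Yes)}\quad\gamma_2\le Ck^{-4}\ \text{ and }\ \phi_H\le Ck^{-3};
\qquad\qquad\text{(No)}\quad\gamma_2\ge ck^{-2}. \]
\end{theorem}

\noindent\textbf{Remarks.}
An algorithm that finds $f\perp_\omega\vec1$ with $\D(f)=o(\sqrt{\gamma_2})$, or
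with $\D(f)=o(\phi_H^{2/3})$, would separate these cases for large $k$. Only this
optimality statement is conditional; Theorem~\ref{th:main} is not.

The two bounds that are free of $n$ are the main contribution. The factor
$O(\log n)$ comes from the same relaxation. It removes $m$ and $r$ from Yoshida's
guarantee, and agrees with that guarantee on directed graphs. Our gain concerns
the vector $f$: for finding a cut in a directed graph, the bound
of~\cite{LTW22} in terms of $\phi_H$ remains better. Finally,
Lemma~\ref{lem:sweep} sharpens the upper bound in~\eqref{eq:old} itself to
$\sqrt{2\gamma_2}$, which closes the gap to undirected graphs noted
in~\cite{CTWZ17}.

\head{Proof Intuition.}
Our relaxations assign a vector $z_u$ to each vertex. Random projection alone
does not round them, because an arc $(u,v)$ can be free while
$\sigma=\|z_u-z_v\|$ is large. However, the squared norm increases by $\sigma^2$
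along a free arc. We therefore add the drift $K\|z_u\|^2$ to a bounded function of
a Gaussian projection. The rounded value then drops by at most
$\sigma|\xi|-K\sigma^2\le\xi^2/(4K)$ along a free arc, where $\xi$ is a standard
Gaussian. The resulting discrepancy ratio is of order
\[ \min\{K\phi_H,\ K^2\gamma_2\}+K^{-2}, \]
and optimizing $K$ gives both exponents.

The hard instances mirror this trade-off. They have $k+1$ layers joined by arcs
that carry noise of rate about $k^{-2}$, and light return arcs close the layers
into a cycle. In the Yes case, the noise almost never decreases the intended
solution, so it costs almost nothing. In the No case, it acts like Gaussian noise
and moves every solution in both directions.

\subsection{Related Work}

\noindent\emph{Non-Linear Laplacians.}
Yoshida~\cite{Yos19} proved~\eqref{eq:old} for submodular transformations, and
Ikeda et al.~\cite{IMTY18} studied finding cuts with the diffusion process. For
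undirected hypergraphs, $\gamma_2$ can be approximated within $O(\log r)$, and
this is optimal under the Small-Set Expansion
Hypothesis~\cite{LRV13,Lou15,CLTZ18}. Theorem~\ref{th:hard} rules out every
constant factor at $r=2$ once edges have directions.

\smallskip\noindent\emph{Approximating Expansion.}
The parameter $\phi_H$ has $O(\sqrt{\log n})$-approximation
algorithms~\cite{ACMM05,CS18,COT23,LTW23}, all based on the work of Arora, Rao
and Vazirani~\cite{ARV09}.

\smallskip\noindent\emph{Sources of Techniques.}
The directed distance in our relaxations, and the method of orienting two
separated sets, are due to Agarwal et al.~\cite{ACMM05}. Adding a large drift to
a Gaussian projection is the idea behind the Max 2-CSP algorithm of Charikar,
Makarychev and Makarychev~\cite{CMM09}. The iteration in Section~\ref{sec:eigen}
is a proximal variant of the non-linear inverse power method~\cite{HB10}. Our
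reduction follows Raghavendra, Steurer and Tulsiani~\cite{RST12} in hiding most
coordinates of a tuple and then applying the Majority Is Stablest
theorem~\cite{MOO10}. To their framework we add monotone noise, the cycle of
layers, and two hub vertices.

\head{Paper Organization.}
Section~\ref{sec:sweep} relates vectors to cuts. Section~\ref{sec:round} finds a
vector of small discrepancy ratio, and Section~\ref{sec:eigen} turns it into an
approximate eigenvector. Section~\ref{sec:hard} proves Theorem~\ref{th:hard}.

\section{Discrepancy Ratio and Threshold Sets}\label{sec:sweep}

Scaling all edge weights changes none of $\phi$, $\D$ and $\Lw$. Until
Section~\ref{sec:hard}, we scale so that
\[ \omega(V)=\sum_ew_e|e|=1. \]
For $p\in\{1,2\}$, let $\En_p(f):=\sum_ew_e([\Delta_e(f)]^+)^p$. For non-constant
$f$, put
\[ \Var_\omega(f):=\min_{t\in\R}\|f-t\vec1\|_\omega^2
=\frac12\sum_{u,v}\omega_u\omega_v(f_u-f_v)^2,\qquad
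\Dc(f):=\frac{\En_2(f)}{\Var_\omega(f)}. \]
Thus $\Dc(f)$ is the discrepancy ratio of $f$ after its mean is subtracted. We
always have $\D(f)\le2$, since $(x-y)^2\le2x^2+2y^2$. \emph{Reversing} $H$ means
exchanging all heads and tails. This replaces $\En_p(f)$ by $\En_p(-f)$, and it
preserves $\phi_H$ and $\gamma_2$.

For $0<\omega(S)\le1/2$, the indicator vector $\chi_S$ satisfies
\begin{equation}\label{eq:ind}
\Dc(\pm\chi_S)=\frac{\phi^\pm(S)}{1-\omega(S)}\le2\phi^\pm(S).
\end{equation}
In the other direction, we adapt the classical argument for graphs~\cite{Chu97}.

\begin{lemma}[Threshold Sets]\label{lem:sweep}
Let $f$ be non-constant. Let $S$ minimize $\phi$ among the non-empty sets
$\{f>t\}$ and $\{f<t\}$ of weight at most $1/2$. Then:
\begin{enumerate}
\item $\phi(S)\le\En_1(f)/\min_t\sum_u\omega_u|f_u-t|$;
\item possibly after reversing $H$, there is a non-zero $g\ge0$ with support of
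weight at most $1/2$ and $\D(g)\le\Dc(f)$;
\item $\phi(S)\le\sqrt{2\Dc(f)}$. In particular, $\phi_H\le\sqrt{2\gamma_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift $f$ so that $0$ is a weighted median, and put $g:=[f]^+$ and $g':=[-f]^+$.
Both supports have weight at most $1/2$. Since $g$ and $-g'$ are non-decreasing
functions of $f$ with sum $f$,
\begin{equation}\label{eq:split}
[\Delta_e(f)]^+=[\Delta_e(g)]^++[\Delta_e(-g')]^+.
\end{equation}
Every $h\ge0$ satisfies $\En_1(\pm h)=\int_0^\infty w(\partial^\pm\{h>t\})\,dt$.
Applying this to $g$ and $g'$ gives $\En_1(f)\ge\phi(S)\sum_u\omega_u|f_u|$,
which proves the first statement.

By~\eqref{eq:split}, we have
$\En_2(g)+\En_2(-g')\le\En_2(f)\le\Dc(f)(\|g\|_\omega^2+\|g'\|_\omega^2)$.
Reversing $H$ and negating $f$ exchanges the roles of $g$ and $g'$. So we may
assume that $g\ne0$ and $\D(g)\le\Dc(f)$, which is the second statement.

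For an edge with $\Delta_e(g)>0$, let $x_e:=\max_{\Te}g$ and $y_e:=\min_{\He}g$.
These values are attained at distinct vertices. Summing over such edges, we get
\[ \sum_ew_e(x_e+y_e)^2\le2\sum_ew_e(x_e^2+y_e^2)\le2\|g\|_\omega^2. \]
The integral formula for $h=g^2$ and the Cauchy--Schwarz inequality now give
\[ \phi(S)\|g\|_\omega^2\le\sum_ew_e(x_e-y_e)(x_e+y_e)
\le\sqrt{2\D(g)}\,\|g\|_\omega^2. \qedhere \]
\end{proof}

\noindent\textbf{The Degenerate Case.}
We have $\phi_H=0$ exactly when the directed graph with arc set
$\bigcup_e\Te\times\He$ is not strongly connected. In that case, graph search
finds a set $S$ with $\phi(S)=0$. One of $\pm\chi_S$, after centering, has no edge
of positive discrepancy, and it satisfies Theorem~\ref{th:main} with $\gamma=0$.

In Sections~\ref{sec:round} and~\ref{sec:eigen} we therefore assume $\phi_H>0$.
Then $\phi_H\ge\min_ew_e$ and $\gamma_2\ge\phi_H^2/2$, so $\log(1/\gamma_2)$ is
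polynomially bounded. Polynomially many bits of precision thus suffice, and as
usual we treat semidefinite programs and Gaussian samples as exact.

\section{Finding a Vector of Small Discrepancy Ratio}\label{sec:round}

This section proves the following result.

\begin{theorem}[Small Discrepancy Ratio]\label{th:vector}
In randomized polynomial time, one can find with probability at least $9/10$ a
non-constant $f$ such that
$\Dc(f)=O(\min\{\phi_H^{2/3},\sqrt{\gamma_2},\gamma_2\log n\})$.
\end{theorem}

\noindent\textbf{Proof Strategy.}
We minimize two objectives over the same family of vector solutions. One relaxes
$\phi_H$, and the other relaxes $\gamma_2$. If the norms of the vectors vary
enough, the norms themselves give a good solution. Otherwise, most vectors lie
near the unit sphere and are well spread, and we round them in two different ways.

\subsection{Two Semidefinite Relaxations}

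\begin{definition}[Admissible Vectors]
For Euclidean vectors $(z_u)_{u\in V}$, let
\[ a_u:=\|z_u\|,\qquad d(u,v):=\langle z_u,z_u-z_v\rangle,\qquad
\ell(u,v):=d(u,v)/a_u, \]
with $\ell(u,v):=0$ if $a_u=0$. The vectors are \emph{admissible} if
\[ \sum_u\omega_ua_u^2=1,\qquad\Big\|\sum_u\omega_uz_u\Big\|^2\le\frac12,\qquad
0\le d(u,v)\le d(u,y)+d(y,v)\quad\text{for all }u,v,y. \]
Their two costs are
\[ \Lambda_1:=\sum_ew_e\max_{(u,v)\in\Te\times\He}d(u,v),\qquad
\Lambda_2:=\sum_ew_e\max_{(u,v)\in\Te\times\He}\ell(u,v)^2. \]
\end{definition}

Both $d(u,v)$ and $a_u^2$ are linear in the Gram matrix. Moreover,
$t\ge\ell(u,v)^2$ is equivalent to
$\left(\begin{smallmatrix}t&d(u,v)\\d(u,v)&a_u^2\end{smallmatrix}\right)\succeq0$.
Hence minimizing either cost is a semidefinite program. We will use three
elementary facts:
\begin{gather}
2d(u,v)=a_u^2-a_v^2+\|z_u-z_v\|^2,\label{eq:d}\\
\ell(u,v)\ge a_u-a_v,\label{eq:l}\\
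a_v\le2\ \Longrightarrow\ \min\{d(u,v),1\}\le3\ell(u,v).\label{eq:dl}
\end{gather}
The first is an identity, and the second is the Cauchy--Schwarz inequality. For
the third, $a_u\le3$ gives $d(u,v)\le3\ell(u,v)$, while $a_u>3$ gives
$\ell(u,v)\ge1$ by~\eqref{eq:l}.

\begin{lemma}[Relaxation]\label{lem:relax}
For $H$ or its reverse, some admissible vectors have $\Lambda_1\le\phi_H$. For
$H$ or its reverse, some admissible vectors have $\Lambda_2\le4\gamma_2$.
\end{lemma}

\begin{proof}
Suppose $g\ge0$ has $\|g\|_\omega=1$ and support of weight at most $1/2$. Let
$z_u\in L^2(\R)$ be the indicator of $[0,g_u^2]$. Then $a_u=g_u$ and
$d(u,v)=[g_u^2-g_v^2]^+$, and
\[ \Big\|\sum_u\omega_uz_u\Big\|^2
=\sum_{u,v}\omega_u\omega_v\min\{g_u^2,g_v^2\}\le\frac12. \]
So the vectors are admissible. The choice $g=\chi_S/\sqrt{\omega(S)}$ gives
$\Lambda_1=\phi^+(S)$, which proves the first claim. In general
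$\ell(u,v)\le2[g_u-g_v]^+$, so $\Lambda_2\le4\D(g)$. The second claim now follows
from Lemma~\ref{lem:sweep}(2).
\end{proof}

\subsection{Rounding}

Fix admissible vectors and a parameter $K\ge100$. Let
\[ U:=\{u:|a_u^2-1|\le1/K\},\qquad \Lambda:=\min\{K\Lambda_1,\ K^2\Lambda_2\}. \]

\begin{lemma}[Rounding by Norms]\label{lem:norm}
If $\omega(U)<0.99$, one can find $f$ with $\Dc(f)=O(\Lambda)$.
\end{lemma}

\begin{proof}
Draw $u$ and $v$ independently from $\omega$. By Jensen's inequality,
\[ \E|a_u^2-a_v^2|\ge\E|a_u^2-1|\ge\frac1{100K}. \]
Hence $\E|a_u^2-t|\ge1/(200K)$ for every $t$. Also $\En_1(a^2)\le2\Lambda_1$
by~\eqref{eq:d}. Lemma~\ref{lem:sweep}(1) and~\eqref{eq:ind} therefore give a
vector with $\Dc\le800K\Lambda_1$.

Next, the Cauchy--Schwarz inequality gives
\[ (100K)^{-2}\le\E(a_u-a_v)^2\cdot\E(a_u+a_v)^2\le8\Var_\omega(a). \]
Since $\En_2(a)\le\Lambda_2$ by~\eqref{eq:l}, we have $\Dc(a)=O(K^2\Lambda_2)$.
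Return the better of the two vectors.
\end{proof}

In the remaining case, the vectors of $U$ are well spread. Let
$0\le\omega'\le\omega$ be supported on $U$, with $\omega'(V)\ge0.98$. Then
$\sum_u\omega'_ua_u^2\ge0.97$, so
$\|\sum_u(\omega_u-\omega'_u)z_u\|^2\le0.02\cdot0.03$ by the Cauchy--Schwarz
inequality. Thus $\|\sum_u\omega'_uz_u\|\le3/4$, and
\begin{equation}\label{eq:spread}
\sum_{u,v}\omega'_u\omega'_v\|z_u-z_v\|^2
=2\omega'(V)\sum_u\omega'_ua_u^2-2\Big\|\sum_u\omega'_uz_u\Big\|^2\ge\frac12.
\end{equation}

\begin{lemma}[Gaussian Rounding with Drift]\label{lem:drift}
If $\omega(U)\ge0.99$, one can find with constant probability a vector $f$ with
$\Dc(f)=O(\Lambda+K^{-2})$.
\end{lemma}

\begin{proof}
Sample a standard Gaussian vector $\mathbf g$ and an independent uniform
$\theta\in[0,2\pi]$. Let $s_u:=\sin(\langle\mathbf g,z_u\rangle+\theta)$, and let
$f_u$ be the point of $[-2,2]$ nearest to
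\[ K(a_u^2-1)+s_u. \]

\emph{Denominator.}
No truncation occurs on $U$, and $\E s_u=0$. For $u,v\in U$ we have
$\|z_u-z_v\|^2\le5$, and so
\[ \E(f_u-f_v)^2\ge\E(s_u-s_v)^2=1-e^{-\|z_u-z_v\|^2/2}\ge\tfrac16\|z_u-z_v\|^2. \]
By~\eqref{eq:spread}, $\E\Var_\omega(f)\ge1/24$. Since $\Var_\omega(f)\le4$, we
have $\Var_\omega(f)\ge1/48$ with probability at least $1/192$.

\emph{Numerator.}
For $z_u\ne z_v$, let $\xi_{uv}:=\langle\mathbf g,z_u-z_v\rangle/\|z_u-z_v\|$,
which is a standard Gaussian. For other pairs let $\xi_{uv}:=0$. Suppose that
$f_u>f_v$, and write $\sigma:=\|z_u-z_v\|$. By~\eqref{eq:d},
\[ f_u-f_v\le K(2d(u,v)-\sigma^2)+\sigma|\xi_{uv}|
\le2Kd(u,v)+\frac{\xi_{uv}^2}{4K}. \]
As $f_u-f_v\le4$, we may replace $2Kd(u,v)$ here by $b:=\min\{4,2Kd(u,v)\}$.

We bound $b$ in two ways. First, $b^2\le8Kd(u,v)$. Second, $f_v<2$ implies
$a_v^2<1+3/K$, so~\eqref{eq:dl} gives $b\le2K\min\{d(u,v),1\}\le6K\ell(u,v)$.
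Therefore
\[ \En_2(f)\le72\Lambda
+\frac1{8K^2}\sum_ew_e\max_{(u,v)\in\Te\times\He}\xi_{uv}^4. \]
The maximum is over at most $|e|^2$ pairs, so its expectation is at most
$(\sum_{u,v}\E\xi_{uv}^8)^{1/2}\le\sqrt{105}\,|e|$. Since $\sum_ew_e|e|=1$, we
obtain $\E\,\En_2(f)\le72\Lambda+2K^{-2}$. By Markov's inequality, $\En_2(f)$
exceeds $400$ times this bound with probability at most $1/400$. Both estimates
thus hold with probability at least $1/192-1/400$.
\end{proof}

Our second rounding uses the following structure theorem.

\begin{fact}[{\cite[Theorem~1]{ARV09}}]\label{fact:arv}
Suppose the squared distances of a list of $N$ unit vectors satisfy the triangle
inequality and have average $\Omega(1)$. Then, in randomized polynomial time, one
can find two sublists of size $\Omega(N)$ such that every squared distance between
them is $\Omega(1/\sqrt{\log N})$.
\end{fact}

\begin{lemma}[Rounding by Distances]\label{lem:arv}
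If $\omega(U)\ge0.99$, one can find with constant probability a vector $f$ with
$\Dc(f)=O(\Lambda_2\log n)$.
\end{lemma}

\begin{proof}
For $u\in U$, let $y_u\in L^2(\R)$ be the indicator of $[a_u^2,2]$, and let
$\hat z_u:=(z_u\oplus y_u)/\sqrt2$. These are unit vectors. By~\eqref{eq:d},
\[ \|\hat z_u-\hat z_v\|^2=\tfrac12\big(\|z_u-z_v\|^2+|a_u^2-a_v^2|\big)
=\max\{d(u,v),d(v,u)\}. \]
This satisfies the triangle inequality, and it equals $d(u,v)$ when $a_u\ge a_v$.

List $\hat z_u$ with multiplicity $\lfloor100n\omega_u\rfloor$. The weights
$\omega'_u:=\lfloor100n\omega_u\rfloor/(100n)$ on $U$ sum to at least $0.98$, so
the average squared distance is at least $1/4$ by~\eqref{eq:spread}.
Fact~\ref{fact:arv} gives $A,B\subseteq U$ of weight $\Omega(1)$, with all squared
distances between them at least some $\tau=\Omega(1/\sqrt{\log n})$. We may assume
$\tau\le1$.

Let $t$ be a weighted median of $a$ on $A$. If at least half the weight of $B$
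has $a\le t$, put $A':=A\cap\{a\ge t\}$ and $B':=B\cap\{a\le t\}$. Otherwise, put
$A':=B\cap\{a>t\}$ and $B':=A\cap\{a\le t\}$. In both cases the two sets have
weight $\Omega(1)$, and $d\ge\tau$ on $A'\times B'$. Define
\[ f_u:=\min\{\tau,\ \min_{b\in B'}d(u,b)\}. \]
Then $f=\tau$ on $A'$ and $f=0$ on $B'$, so $\Var_\omega(f)=\Omega(\tau^2)$.

Suppose $f_u>f_v$. Then some $b\in B'$ has $a_v(a_v-a_b)\le d(v,b)<1$. Since
$a_b\le1.01$, this forces $a_v\le2$. The triangle inequality and~\eqref{eq:dl}
give $f_u-f_v\le\min\{d(u,v),1\}\le3\ell(u,v)$. Hence $\En_2(f)\le9\Lambda_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vector}]
Solve both programs, for $H$ and for its reverse. For each solution and each
$K\ge100$, Lemmas~\ref{lem:norm} and~\ref{lem:drift} give a vector with
\[ \Dc(f)=O\big(\min\{K\Lambda_1,K^2\Lambda_2\}+K^{-2}\big). \]
In particular, both costs are positive, because $\gamma_2>0$. The choices
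$K=\Lambda_1^{-1/3}$ and $K=\Lambda_2^{-1/4}$ give the bounds
$O(\Lambda_1^{2/3})$ and $O(\sqrt{\Lambda_2})$. If one of these choices is below
$100$, the corresponding bound is trivial, since $\Dc\le2$. With $K=100$,
Lemmas~\ref{lem:norm} and~\ref{lem:arv} give $O(\Lambda_2\log n)$.

Repeat each rounding a sufficiently large constant number of times, negate the
vectors found for the reverse of $H$, and keep the best vector.
Lemma~\ref{lem:relax} completes the proof.
\end{proof}

\section{Computing an Approximate Eigenvector}\label{sec:eigen}

We next enforce the eigenvector equation without increasing the discrepancy ratio.

\begin{lemma}[Descent to an Approximate Eigenvector]\label{lem:eigen}
Given a rational non-zero $f\perp_\omega\vec1$ and $\epsilon\in(0,1)$, one can
find a non-zero $h\perp_\omega\vec1$ with $\D(h)\le\D(f)$ and
$\|\Lw h-\D(h)h\|_\omega\le\epsilon\D(h)\|h\|_\omega$, in time polynomial in the
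input length and $1/\epsilon$.
\end{lemma}

\noindent\textbf{Subgradients.}
The function $\Q:=\En_2/2$ is convex and positively homogeneous of degree two.
We use two facts from~\cite[Proposition~5.3 and Lemma~4.3]{CTWZ17}. First,
$\langle h,\Lw h\rangle_\omega=\En_2(h)$. Second, along the diffusion process
started at $h$, the right derivative of $\Q$ at time zero is
$-\|\Lw h\|_\omega^2$.

Let $p$ be a subgradient of $\Q$ at $h\ne0$ with respect to
$\langle\cdot,\cdot\rangle_\omega$. Homogeneity gives
$\langle p,h\rangle_\omega=\En_2(h)$. Differentiating the subgradient inequality
along the diffusion gives
$\|\Lw h\|_\omega^2\le\langle p,\Lw h\rangle_\omega$, so
$\|\Lw h\|_\omega\le\|p\|_\omega$. Both $p$ and $\Lw h$ have projection $\D(h)h$
on $h$, and hence
\begin{equation}\label{eq:res}
\|\Lw h-\D(h)h\|_\omega\le\|p-\D(h)h\|_\omega.
\end{equation}
The subgradient inequality at the point $tf$ gives
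$\langle p,f\rangle_\omega\le t\Q(f)+\Q(h)/t$ for all $t>0$. Therefore
\begin{equation}\label{eq:cs}
\langle p,f\rangle_\omega\le\sqrt{\En_2(f)\En_2(h)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
Let $\gamma:=\D(f)$, and let $h$ minimize $\Q(h)+\frac\gamma2\|h-f\|_\omega^2$.
With one extra variable per edge, this is a convex quadratic program, so it can be
solved exactly in polynomial time~\cite{KTK79}. The vector $p:=\gamma(f-h)$ is a
subgradient of $\Q$ at $h$. We have $h\perp_\omega\vec1$, because adding a constant
does not change $\Q$. We also have $h\ne0$, because the only subgradient at $0$ is
$0$.

For the analysis, scale $f$ and $h$ together so that $\|h\|_\omega=1$. Put
$\gamma':=\D(h)>0$, and write $p=\gamma'(h+r)$ with $r\perp_\omega h$. Then
$f=h+p/\gamma$ is a positive multiple of $h+br$, where
$b:=\gamma'/(\gamma+\gamma')\in(0,1)$. By~\eqref{eq:cs},
\[ \gamma\ge\gamma'\,\frac{(1+b\|r\|_\omega^2)^2}{1+b^2\|r\|_\omega^2}
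\ge\gamma'(1+b\|r\|_\omega^2). \]
In particular $\gamma'\le\gamma$. If $\|r\|_\omega\le\epsilon$, we return $h$,
which is correct by~\eqref{eq:res}.

Otherwise $\gamma'\le\gamma/(1+\epsilon^2/3)$, since either $\gamma'\le\gamma/2$ or
$b\ge1/3$. We then repeat with $h$ in place of $f$. Before doing so, we replace
$h$ by a nearby rational vector orthogonal to $\vec1$, with a fixed polynomial
number of bits. As $\D$ is Lipschitz near the unit sphere and $\log(1/\gamma_2)$
is polynomially bounded, this can be done while increasing $\D$ by a factor of at
most $1+\epsilon^2/6$. The ratio always lies in $[\gamma_2,2]$, so the procedure
stops within $O(1+\epsilon^{-2}\log(2/\gamma_2))$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Center the vector from Theorem~\ref{th:vector} and apply Lemma~\ref{lem:eigen}.
The result satisfies the first and third statements, and it has
$\gamma=O(\phi_H^{2/3})$. Lemma~\ref{lem:sweep}(3) supplies the set $S$.
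\end{proof}

\section{Optimality of the Exponents}\label{sec:hard}

This section proves Theorem~\ref{th:hard}. We no longer normalize $\omega(V)$.

\head{Small-Set Expansion Hypothesis~\cite{RS10,RST12}.}
For every $\eta>0$, there is $\delta>0$ such that the following cases are NP-hard
to distinguish for a regular undirected graph $G$ with vertex set $W$.
\begin{itemize}
\item[] \emph{Yes:} some set of $\delta|W|$ vertices has expansion at most $\eta$.
\item[] \emph{No:} every set of $\delta|W|$ vertices has expansion at least $1-\eta$.
\end{itemize}
Here the expansion of a set is the probability that one random walk step from a
uniform vertex of the set leaves it. Let $P$ be the random walk operator, and give
$W$ the uniform probability measure. In the No case,
$\langle\chi_S,P\chi_S\rangle\le\eta\delta$ whenever $|S|=\delta|W|$.

We may assume that $\delta|W|$ is an integer and is at least $2$. A random set of
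this size has $\E\langle\chi_S,P\chi_S\rangle\ge\delta^2/2$. So we may also assume
$\delta\le2\eta$, as otherwise there are no such No instances.

\begin{lemma}[Sparse Functions Are Flattened]\label{lem:flat}
In the No case, let $M$ be a positive integer, and let $J:W\to[0,1]$ have mean at
most $M\delta$. Then $\E(PJ)^2\le8M^2\eta\delta$.
\end{lemma}

\begin{proof}
Both $J$ and $PJ$ lie in the polytope of $[0,1]$-valued functions of mean at most
$M\delta$. The bilinear form $\langle J_1,PJ_2\rangle$ is maximized at a pair of
vertices of this polytope, and these are indicators of sets of size at most
$M\delta|W|$. Hence $\E(PJ)^2\le\langle\chi_Y,P\chi_Y\rangle$ for some $Y$ with
$\delta|W|\le|Y|\le2M\delta|W|$. A random subset $S\subseteq Y$ of size
$\delta|W|$ contains any two given elements of $Y$ with probability at least
$1/(8M^2)$. So
$\langle\chi_Y,P\chi_Y\rangle\le8M^2\,\E\langle\chi_S,P\chi_S\rangle\le8M^2\eta\delta$.
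\end{proof}

\subsection{The Reduction}

Fix an even $k\ge2$. We will choose a rational $\beta\in(0,1/16]$, and then
$\eta\le k^{-4}$, both depending only on $k$. Let $\delta$ come from the
hypothesis, and put $R:=\lceil1/(\beta\delta)\rceil$, so that
$1\le R\beta\delta\le2$.

\head{Labels.}
For $s=0,\dots,2k$, define a distribution $\nu_s$ on $\Sigma:=\{0,\dots,k\}$ by
\[ \nu_s(l):=\frac\beta{k^2}\Big(k-l+\frac s{2k}\Big)\qquad(1\le l\le k), \]
with the remaining mass on $0$. For $l\ge1$ we have $\nu_s(l)\le\beta/k$ and
$\nu_{s+1}(l)-\nu_s(l)=q$, where $q:=\beta/(2k^3)$. The map $l\mapsto[l-1]^+$
sends $\nu_{2k}$ to $\nu_0$.

Let $x^0,\dots,x^{2k}\in\Sigma^R$ be the following Markov chain with independent
coordinates. It starts from $\nu_0^{\otimes R}$. In the step from $s$ to $s+1$,
non-zero labels stay fixed, and a zero label becomes each $l\ge1$ with probability
$q/\nu_s(0)$. Then $x^s$ has law $\nu_s^{\otimes R}$. In each step, a zero label
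stays zero with probability at least $1/2$.

\head{Layers.}
Independently of the chain, sample $A\in W^R$ uniformly, and obtain $B\in W^R$ by
an independent random walk step from each $A_i$. Write $[A,x]$ for the
\emph{multiset} of the pairs $(A_i,x_i)$ with $x_i\ne0$. Define
\begin{align*}
X_j&:=(j,[A,x^{2j}]),& Y_j&:=(j+1,[B,x^{2j+2}])\qquad(0\le j<k),\\
X_k&:=(k,[A,x^{2k}]),& Y_k&:=(0,[A,[x^{2k}-\vec1]^+]).
\end{align*}
Let $\mu_j$ be the law of $X_j$, and call its support \emph{layer $j$}. The law of
$Y_j$ is $\mu_{j+1}$, where $\mu_{k+1}:=\mu_0$. Put
\[ \mu:=\frac13\Big(\mu_0+\mu_k+\frac1k\sum_{j=1}^k\mu_j\Big). \]
Pointwise, we have
\begin{equation}\label{eq:dom}
\mu_0,\quad\mu_k,\quad\frac1k\sum_{j<k}\mu_j,\quad\frac1k\sum_{j<k}\mu_{j+1}
\quad\le\quad3\mu.
\end{equation}

\head{The Directed Graph $H$.}
The vertices are those of the layers, together with two \emph{hubs} $\top$ and
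$\bot$. There are three kinds of arcs; arcs of weight zero are omitted.
\begin{enumerate}
\item \emph{Forward arcs} $(u,v)$ have weight $k^{-1}\Pr[(X_j,Y_j)=(u,v)]$, for
$0\le j<k$.
\item \emph{Return arcs} $(u,v)$ have weight $k^{-2}\Pr[(X_k,Y_k)=(u,v)]$.
\item \emph{Hub arcs} $(u,\top)$ and $(\bot,u)$ have weight $k^{-2}\mu(u)$, for
every layer vertex $u$. One more hub arc $(\top,\bot)$ has weight $k^{-4}$.
\end{enumerate}
Since $k$ and $R$ are constants, $H$ can be built in polynomial time. For layer
vertices $u$ and for the hubs,
\begin{equation}\label{eq:deg}
\frac1k\sum_{j<k}\mu_j(u)\le\omega_u\le8\mu(u),\qquad
\omega_\top=\omega_\bot\le2k^{-2}.
\end{equation}

\begin{lemma}[Completeness]\label{lem:yes}
In the Yes case, $\gamma_2=O(k^{-4})$ and $\phi_H=O(k^{-3})$.
\end{lemma}

\begin{proof}
Let $S\subseteq W$ be the promised set. Define $f_\top:=1$, $f_\bot:=0$, and
\[ f(j,[A,x]):=\frac1k\max\big(\{0\}\cup\{x_i:A_i\in S\}\big). \]
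Along a forward arc, $f$ can decrease only if some coordinate with a non-zero
label has $A_i\in S$ and $B_i\notin S$. This has probability at most
$R\beta\delta\eta\le2k^{-4}$. Along a return arc, $f$ decreases by at most $1/k$.
The only hub arc along which $f$ decreases is $(\top,\bot)$. Hence
$\En_2(f)\le4k^{-4}$ and $\En_1(f)\le4k^{-3}$.

For every $s$ we have $\sum_{l\ge k/2}\nu_s(l)\ge\beta/8$. So in every layer,
\[ \mu_j\{f=0\}\ge(1-\beta\delta)^R\ge e^{-4},\qquad
\mu_j\{f\ge1/2\}\ge1-e^{-1/8}. \]
By~\eqref{eq:deg}, both $\min_t\sum_u\omega_u(f_u-t)^2$ and
$\min_t\sum_u\omega_u|f_u-t|$ are $\Omega(1)$. The first gives the bound on
$\gamma_2$. The second gives the bound on $\phi_H$ by Lemma~\ref{lem:sweep}(1),
whose ratio does not change when the weights are scaled.
\end{proof}

\subsection{Soundness}

For a distribution $\nu$ on $\Sigma$, let
$T_\rho\varphi:=\rho\varphi+(1-\rho)\E_\nu\varphi$. For a function $g$ on
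$(\Sigma^R,\nu^{\otimes R})$, let
$\mathbb S_\rho(g):=\langle g,T_\rho^{\otimes R}g\rangle$ and
$\Inf_i(g):=\E\Var_{x_i}(g)$. Let $\Gamma_\rho(\alpha)$ be the probability that
two standard Gaussians of correlation $\rho$ are both at most
$\Phi^{-1}(\alpha)$, where $\Phi$ is the Gaussian distribution function.

\begin{fact}[Majority Is Stablest {\cite[Theorem~4.4]{MOO10}}]\label{fact:mis}
For all $q\in(0,1/2]$, $\rho\in[0,1)$ and $\kappa>0$, there is $\tau>0$ with the
following property, for every $R$. If all atoms of $\nu$ have mass at least $q$,
and $g:\Sigma^R\to[0,1]$ has $\Inf_i(g)\le\tau$ for all $i$, then
$\mathbb S_\rho(g)\le\Gamma_\rho(\E g)+\kappa$.
\end{fact}

We take $\rho:=1-1/(4k^2)$. The derivative
$\Gamma_\rho'(\alpha)=2\Phi\big(\sqrt{(1-\rho)/(1+\rho)}\,\Phi^{-1}(\alpha)\big)$
is increasing, so $\alpha-\Gamma_\rho(\alpha)$ is concave. This function vanishes
at $0$ and $1$. At $1/2$ it equals $\arccos(\rho)/(2\pi)$, by Sheppard's formula.
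Since $\arccos\rho\ge\sqrt{2(1-\rho)}$, we get
\begin{equation}\label{eq:gauss}
\alpha-\Gamma_\rho(\alpha)\ge\frac1{5k}\min\{\alpha,1-\alpha\}.
\end{equation}

\begin{lemma}[One Forward Step]\label{lem:step}
There is $\beta$ such that the following holds in the No case for all sufficiently
small $\eta$. For every $j<k$ and every $[0,1]$-valued function $h$ on the layers,
\[ \min_t\E_{\mu_{j+1}}|h-t|\le5k\,\E|h(X_j)-h(Y_j)|+k^{-4}. \]
\end{lemma}

\begin{proof}
Each side is the integral over $s\in[0,1]$ of its value for the indicator of
$\{h>s\}$. (On the left, take $t$ to be a median.) So we may assume that $h$ is
$\{0,1\}$-valued. The left side is then $\min\{\alpha,1-\alpha\}$, where
$\alpha:=\E h(Y_j)$.

Write $x,x',x''$ for $x^{2j},x^{2j+1},x^{2j+2}$, and let $\nu:=\nu_{2j+1}$. All
atoms of $\nu$ have mass at least $q$. For each $A$, define a function on
$(\Sigma^R,\nu^{\otimes R})$ and its mean by
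\[ g_A(x'):=\E\big[h(Y_j)\,\big|\,x',\ (A_i)_{i:\,x'_i\ne0}\big],\qquad
\alpha_A:=\E_{x'}g_A(x'). \]
Note that $\E_A\alpha_A=\alpha$.

\smallskip\emph{Step 1: reduction to noise stability.}
For $\varphi:\Sigma\to\R$, let
$(\mathsf U\varphi)(x_i):=\E[\varphi(x'_i)\mid x_i]$. The law of total variance
gives
\begin{align*}
\Var_\nu(\varphi)-\Var_{\nu_{2j}}(\mathsf U\varphi)
&=\nu_{2j}(0)\Var(\varphi(x'_i)\mid x_i=0)\\
&\ge\frac q2\sum_{l\ge1}(\varphi(l)-\varphi(0))^2
\ge\frac{qk}{2\beta}\Var_\nu(\varphi)=(1-\rho)\Var_\nu(\varphi).
\end{align*}
Since $\mathsf U$ preserves means, $0\preceq\mathsf U^*\mathsf U\preceq T_\rho$.
This order passes to tensor powers, so
$\E_x(\mathsf U^{\otimes R}g_A)(x)^2\le\mathbb S_\rho(g_A)$.

Let $p$ be the conditional expectation of $h(Y_j)$ given $x$ and
$(A_i)_{i:\,x_i\ne0}$. Non-zero labels stay non-zero, so by the Markov property
$p$ is also the conditional expectation of $g_A(x')$, and hence of
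$(\mathsf U^{\otimes R}g_A)(x)$, given the same data. Thus
$\E p^2\le\E_A\mathbb S_\rho(g_A)$. These data determine $X_j$, and therefore
\begin{equation}\label{eq:stab}
\E|h(X_j)-h(Y_j)|\ge\E\min\{p,1-p\}\ge\alpha-\E p^2
\ge\E_A\big[\alpha_A-\mathbb S_\rho(g_A)\big].
\end{equation}

\emph{Step 2: the means are concentrated.}
For fixed $x'$, let $\sum_{I\subseteq[R]}g^I_{x'}$ be the orthogonal (Hoeffding)
decomposition of $A\mapsto g_A(x')$ in $L^2(W^R)$. The term $g^I_{x'}$ vanishes
unless $x'_i\ne0$ for all $i\in I$, an event of probability at most
$\beta^{|I|}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
\Var_A(\alpha_A)=\sum_{I\ne\emptyset}\|\E_{x'}g^I_{x'}\|^2
\le\beta\,\E_{x'}\sum_{I\ne\emptyset}\|g^I_{x'}\|^2\le\beta.
\end{equation}

\emph{Step 3: the influences are small.}
Fix a coordinate $i$. For $l\ge1$, let $D_l$ be the value of $g_A(x')$ with $x'_i$
set to $l$, minus its value with $x'_i$ set to $0$. Then
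$\Inf_i(g_A)\le\sum_{l\ge1}\nu(l)\E_{x'}D_l^2$, and so
\begin{equation}\label{eq:inf}
\Inf_i(g_A)^2\le\sum_{l\ge1}\nu(l)\,\E_{x'}D_l^4.
\end{equation}

Let $Z$ consist of the labels $x'_{i'}$ for $i'\ne i$, together with the vertices
$A_{i'}$ for which these labels are non-zero. Give each coordinate $i'\in[R]$ the
\emph{symbol} $\sigma_{i'}:=(B_{i'},x''_{i'})$ if $x''_{i'}\ne0$, and
$\sigma_{i'}:=*$ otherwise. Then $h(Y_j)$ is a symmetric function $F$ of the
symbols. Conditioned on $Z$ and on $x'_i=0$, the symbols are independent, and
those at the zero coordinates of $x'$ are identically distributed. Under this
conditional law, put $\psi(\sigma):=\E[F\mid\sigma_i=\sigma]-\E F$. The law of the
other symbols does not depend on coordinate $i$, so
\[ D_l=\big(P\psi(\cdot,l)\big)(A_i). \]

Call $Z$ \emph{typical} if it has at most $R/2$ non-zero labels. This fails with
probability at most $2^R\beta^{R/2}\le2^{-R}$. For typical $Z$, symmetry shows that
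at least $R/2$ first-order Hoeffding terms of $F$ have the same norm as $\psi$.
These terms are orthogonal and $\Var F\le1$, so $\E\psi(\sigma_i)^2\le2/R$.

Each symbol $(b,l)$ has conditional probability at least $q/|W|$. Hence the
function $J:=\psi(\cdot,l)^2:W\to[0,1]$ has mean at most
$2/(qR)\le4k^3\delta$. The vertex $A_i$ is uniform and independent of $Z$. By
Jensen's inequality and Lemma~\ref{lem:flat},
\[ \E_{A_i}D_l^4\le\E(PJ)^2\le128k^6\eta\delta. \]
For other $Z$ we use $|D_l|\le1$. Summing~\eqref{eq:inf} over $i$, and using
$R2^{-R}\le2/R\le2\delta\le4\eta$, we obtain
\begin{equation}\label{eq:infsum}
\E_A\sum_i\Inf_i(g_A)^2\le R\beta\big(128k^6\eta\delta+2^{-R}\big)\le260k^6\eta.
\end{equation}

\emph{Step 4: choice of parameters.}
Let $\kappa:=1/(15k^5)$ and $\beta:=\kappa^2$. Take $\tau$ from
Fact~\ref{fact:mis}, and let $\eta\le\kappa\tau^2/(260k^6)$.
By~\eqref{eq:infsum}, all influences of $g_A$ are at most $\tau$, except for a set
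of tuples $A$ of measure at most $\kappa$. For those tuples, we still have
$\alpha_A-\mathbb S_\rho(g_A)\ge0$. Combining~\eqref{eq:stab},
Fact~\ref{fact:mis}, \eqref{eq:gauss} and~\eqref{eq:mean} gives
\[ \E|h(X_j)-h(Y_j)|\ge\frac{\E_A\min\{\alpha_A,1-\alpha_A\}}{5k}-2\kappa
\ge\frac{\min\{\alpha,1-\alpha\}}{5k}-3\kappa. \]
Multiplying by $5k$ proves the lemma.
\end{proof}

Fix $\beta$ and $\eta\le k^{-4}$ as in Lemma~\ref{lem:step}. That lemma counts
changes of $h$ in both directions, whereas $H$ charges only for decreases. The
cycle of layers lets us compare the two.

\begin{lemma}[Around the Cycle]\label{lem:cycle}
In the No case, let $h$ be a function on the layers with values in an interval of
length $L$, and let $\Theta:=\sum_{j=0}^k\E[h(X_j)-h(Y_j)]^+$. Then
\[ \min_t\E_\mu|h-t|\le12\Theta+k^{-4}L. \]
\end{lemma}

\begin{proof}
The sum $\sum_{j=0}^k\E(h(X_j)-h(Y_j))$ telescopes to zero. Hence
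$\sum_{j=0}^k\E|h(X_j)-h(Y_j)|=2\Theta$, and some $j<k$ contributes at most
$2\Theta/k$. After rescaling $h$, Lemma~\ref{lem:step} gives a number $t$ with
$\E_{\mu_{j+1}}|h-t|\le10\Theta+k^{-4}L$. From any layer $i$ to the next,
$\E_{\mu_i}|h-t|$ changes by at most $\E|h(X_i)-h(Y_i)|$. So it is at most
$12\Theta+k^{-4}L$ in every layer, and $\mu$ is a mixture of the layers.
\end{proof}

The hubs control the range $L$, which removes the additive error.

\begin{lemma}[Soundness]\label{lem:no}
In the No case, $\gamma_2=\Omega(k^{-2})$.
\end{lemma}

\begin{proof}
Let $f\in\R^V$ and $\En:=\En_2(f)$. It suffices to show that some shift of $f$ by a
constant has squared norm $O(k^2\En)$.

Let $I:=[f_\bot,\max\{f_\bot,f_\top\}]$. For each layer vertex $u$, let $g_u$ be
the point of $I$ nearest to $f_u$. Shift $f$ so that $0$ is a $\mu$-median of $g$;
then $0\in I$. The hub arcs give
\begin{equation}\label{eq:hub}
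|I|^2\le k^4\En,\qquad
\E_\mu(f-g)^2\le\E_\mu\big[([f-f_\top]^+)^2+([f_\bot-f]^+)^2\big]\le k^2\En.
\end{equation}

Put $h:=g|g|$ and $N:=(\E_\mu g^2)^{1/2}$. Since $0$ is a median of $h$, we have
$\min_t\E_\mu|h-t|=N^2$. The values of $h$ lie in an interval of length at most
$|I|^2$, and
\[ [h_u-h_v]^+\le[f_u-f_v]^+\,(|g_u|+|g_v|). \]
The Cauchy--Schwarz inequality and~\eqref{eq:dom} now give
\[ \frac1k\sum_{j<k}\E[h(X_j)-h(Y_j)]^+\le\sqrt\En\cdot2\sqrt3N,\qquad
\E[h(X_k)-h(Y_k)]^+\le k\sqrt\En\cdot2\sqrt3N. \]
Thus $\Theta\le7kN\sqrt\En$, and Lemma~\ref{lem:cycle} yields
$N^2\le84kN\sqrt\En+\En$. It follows that $N\le85k\sqrt\En$.
By~\eqref{eq:hub}, $\E_\mu f^2\le(86k)^2\En$.

It remains to bound $f$ at the hubs. We have $|f_\bot|\le|I|$ and
$[f_\top-f_\bot]^+=|I|$. Also
$[f_\bot-f_\top]^+\le[f_\bot-f_u]^++[f_u-f_\top]^+$ for every $u$,
so~\eqref{eq:hub} gives $[f_\bot-f_\top]^+\le k\sqrt{2\En}$. Therefore $|f_\bot|$
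and $|f_\top|$ are at most $2k^2\sqrt\En$. By~\eqref{eq:deg},
\[ \|f\|_\omega^2\le8\,\E_\mu f^2+2k^{-2}(f_\top^2+f_\bot^2)=O(k^2\En). \qedhere \]
\end{proof}

The constants in Lemmas~\ref{lem:yes} and~\ref{lem:no} are absolute, so together
they prove Theorem~\ref{th:hard}.

\end{document}
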